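# A SHORT PROOF OF THE STANDARD RATE THEOREM FOR ONE-DIMENSIONAL EMPIRICAL MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu_n$ be the empirical measure of $n$ independent observations from a probability measure $\mu$ on the real line, and let $1\le p<\infty$. Bobkov and Ledoux proved that the mean Kantorovich distance $\mathbb E(W_p(\mu_n,\mu))$ is $O(1/\sqrt n)$ exactly when an explicit integral $J_p(\mu)$ is finite. We give a short proof of this theorem and of the upper and lower bounds behind it. The upper bound comes from the Maurey–Pisier rotation, performed on a sphere that carries the uniform order statistics. The lower bound comes from the central limit theorem for the binomial law and $L^p$ duality. The constant in the upper bound improves from order $p$ to the optimal order $\sqrt p$, and the limit of $n^{p/2}\,\mathbb E(W_p^p(\mu_n,\mu))$ is identified for every $\mu$.

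*Mathematics Subject Classification (2010).* Primary 60B10, 62G30; Secondary 60E15, 60F05.

## 1 Introduction

This note concerns the speed at which a real sample approaches its law in the Kantorovich distances $W_p$ of finite order $p\ge1$.

Let $X_1,X_2,\dots$ be independent random variables with common law $\mu$ and distribution function $F$. Write $\mu_n=\frac1n\sum_{k=1}^n\delta_{X_k}$, with distribution function $F_n$. The quantity $W_p^p(\mu_n,\mu)\in[0,\infty]$ is the infimum of $\int|x-y|^p$ over all couplings of $\mu_n$ and $\mu$. Let $f$ be the density of the absolutely continuous component of $\mu$, let $\Delta$ be the interval $\{0<F<1\}$, and set

$$J_p(\mu)=\int_\Delta\frac{[F(x)(1-F(x))]^{p/2}}{f(x)^{p-1}}\,dx .$$

The denominator is $1$ when $p=1$. When $p>1$, the integrand is $+\infty$ wherever $f$ vanishes. Throughout, $Z$ denotes a standard normal random variable.

**Theorem 1.1** (Bounds and asymptotics in terms of $J_p$). *Let $\mu$ be any Borel probability measure on $\mathbb R$, and let $1\le p<\infty$. The following relations hold in $[0,\infty]$:*

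$$\big[\mathbb E\big(W_p^p(\mu_n,\mu)\big)\big]^{1/p}\le\pi\sqrt{\frac{p}{2n+1}}\;J_p^{1/p}(\mu)\qquad\text{for all }n\ge1,\tag{1.1}$$

$$\liminf_{n\to\infty}\sqrt n\;\mathbb E\big(W_p(\mu_n,\mu)\big)\ge\sqrt{\frac2\pi}\;J_p^{1/p}(\mu),\tag{1.2}$$

$$\lim_{n\to\infty}n^{p/2}\,\mathbb E\big(W_p^p(\mu_n,\mu)\big)=\mathbb E(|Z|^p)\,J_p(\mu).\tag{1.3}$$

Together with Jensen's inequality, (1.1) and (1.2) give the characterization of Bobkov and Ledoux [B-L, Corollaries 3.6 and 5.10].

**Corollary 1.2** (Standard rate). *For $1\le p<\infty$, the following are equivalent:*

*a) $[\mathbb E(W_p^p(\mu_n,\mu))]^{1/p}=O(1/\sqrt n)$;*

*b) $\mathbb E(W_p(\mu_n,\mu))=O(1/\sqrt n)$;*

*c) the estimate in b) holds along some subsequence;*

*d) $J_p(\mu)<\infty$.*

The quantitative statements of [B-L] for finite $p$ are recovered as well. Theorem 5.3 there is (1.1) with the larger factor $5p/\sqrt{n+2}$. Theorem 5.9 there consists of (1.2) with an unspecified absolute constant and of the bound $\liminf_n n^{p/2}\,\mathbb E(W_p^p(\mu_n,\mu))\ge c\,J_p(\mu)$, which follows from (1.3) with $c=2/\pi$. The sharper constant for $p=2$ in their Theorem 5.1 is obtained in Proposition 3.2 below. We do not consider $p=\infty$.

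In [B-L], both directions rest on a close study of beta distributions. The upper bound is derived from a weighted Cheeger inequality, itself based on estimates for medians and densities of log-concave laws. The lower bound uses a series of pointwise and integral lower estimates for beta densities (Sections B.7 and B.8). A further argument (Section 5.4) shows that the inverse of $F$ is absolutely continuous. None of these steps is needed here. We keep from [B-L] the reduction to uniform order statistics and the comparison with an independent sample.

A short route to an upper bound is already known for $p\le2$, through the comparison of $W_p$ with a negative Sobolev norm [J], [Pe], [L]. For a positive density it bounds $W_p^p(\mu_n,\mu)$ by $p^p\int|F_n-F|^pf^{1-p}dx$. This does not lead to $J_p$ when $p>2$, because $\mathbb E(|F_n-F|^p)$ is of order $Fn^{1-p}$, and not $(F/n)^{p/2}$, where $F$ is small compared with $1/n$. The argument below treats all $p>1$ together. It uses the rotation of Maurey and Pisier [Pi], which Bobkov and Volzone [B-V] have extended to rotationally invariant measures. Poincaré-type inequalities on the sphere are classical, as is the fact that beta laws are images of spherical measures (cf. [B-G-L]). Our observation is that this representation produces exactly the weight in $J_p$.

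Limit laws for $W_1(\mu_n,\mu)$, and for $W_2(\mu_n,\mu)$ under regularity assumptions, are due to del Barrio, Giné and Matrán [B-G-M] and to del Barrio, Giné and Utzet [B-G-U]. Closest to our lower bound is the work of Beare and Kaji [B-K]. They integrate the quantile process over subintervals to show that its convergence in law in $L^1(0,1)$ requires an absolutely continuous quantile function. Relation (1.3) appears for the uniform law in [B-L, Section 4.2]; we have not seen it for general $\mu$ when $p>1$.

Section 2 fixes notation. Sections 3 and 4 prove (1.1) and (1.2), independently of each other, and Section 5 deduces (1.3). A change of variables is checked in the appendix. No result of [B-L] is assumed.

## 2 Generalities on inverse distribution functions

This section records the formulas on which both bounds rely. For $0<t<1$, put

$$Q(t)=\inf\{x:F(x)\ge t\},\qquad w(t)=\sqrt{t(1-t)},$$

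extend $w$ by $0$ at the endpoints, and let $Q_n$ be the inverse of $F_n$ defined in the same way. We write $\|\cdot\|_p$ for the $L^p$-norm, either on $(0,1)$ or on the probability space. The basic property of $Q$ is

$$Q(t)\le x\iff t\le F(x).\tag{2.1}$$

In particular, $Q$ has law $\mu$ under Lebesgue measure. We use the classical formula ([C-S-S], [Vi, Section 2.2])

$$W_p(\mu_n,\mu)=\|Q_n-Q\|_p.\tag{2.2}$$

Both sides are infinite if $\mu$ has no finite $p$-th moment.

By (2.1), $|Q_n(t)-Q(t)|$ is the length of the set of $x$ for which exactly one of $t\le F_n(x)$ and $t\le F(x)$ holds. Hence, if $\varphi\ge0$ is continuous on $[0,1]$ with primitive $\Phi$, Tonelli's theorem gives

$$\int_0^1\varphi(t)\,|Q_n(t)-Q(t)|\,dt=\int_{\mathbb R}\big|\Phi(F_n(x))-\Phi(F(x))\big|\,dx.\tag{2.3}$$

Let $m$ be the image under $F$ of Lebesgue measure on $\Delta$. Again by (2.1),

$$m([s,t))=Q(t)-Q(s),\qquad0<s<t<1.$$

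We call $Q$ absolutely continuous if it is so on compact subintervals of $(0,1)$, that is, if $m$ has a density. We write $Q'$ for the derivative where it exists and is finite, and set $Q'=0$ elsewhere on $[0,1]$. The following reformulation of $J_p$, which is in [B-L, Appendix A], is proved in the appendix.

**Lemma 2.1** (Quantile form of $J_p$). *Let $1<p<\infty$. If $Q$ is absolutely continuous, then $J_p^{1/p}(\mu)=\|wQ'\|_p$. Otherwise $J_p(\mu)=\infty$.*

## 3 Upper bounds by rotation

In this section we prove (1.1), and then sharpen its constant for $p=2$.

### 3.1 Order statistics on the sphere

Let $\xi,\xi'$ be independent uniform points on the unit sphere of $\mathbb R^{2n+2}$. Denote by $P_k$ the orthogonal projection onto the first $2k$ coordinates, and put

$$u_k(x)=|P_kx|^2,\qquad k=1,\dots,n.$$

Then $(u_1(\xi),\dots,u_n(\xi))$ has the law of an ordered uniform sample $U_1^*\le\dots\le U_n^*$ from $(0,1)$. Indeed, write $\xi=G/|G|$ with $G$ standard Gaussian. The $n+1$ variables $G_{2i-1}^2+G_{2i}^2$ are independent with a common exponential law, and the $u_k(\xi)$ are their partial sums divided by their total. This is the usual representation of uniform order statistics [F, Section III.3].

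Consequently we may take $\mu_n=\frac1n\sum_k\delta_{Q(u_k(\xi))}$, and the average of the $n$ laws of the $u_k(\xi)$ is Lebesgue measure on $(0,1)$. Let $\lambda_k$ be the law of $Q(u_k(\xi'))$. For each value of $\xi$, the measure $\frac1n\sum_k\delta_{Q(u_k(\xi))}\otimes\lambda_k$ is a coupling of $\mu_n$ and $\mu$. Therefore

$$\mathbb E\big(W_p^p(\mu_n,\mu)\big)\le\frac1n\sum_{k=1}^n\big\|Q(u_k(\xi))-Q(u_k(\xi'))\big\|_p^p.\tag{3.1}$$

### 3.2 The rotation

Let $\eta$ be the first coordinate of a uniform point on the unit sphere of $\mathbb R^{2n+1}$.

**Lemma 3.1.** *If $Q$ is absolutely continuous and $1\le p<\infty$, then for $k=1,\dots,n$,*

$$\big\|Q(u_k(\xi))-Q(u_k(\xi'))\big\|_p\le\pi\,\|\eta\|_p\,\big\|(wQ')(u_k(\xi))\big\|_p.$$

*Proof.* We drop the index $k$. Let $\varepsilon$ be the sign of $\langle\xi,\xi'\rangle$. Almost surely there are a unique angle $\alpha\in(0,\frac\pi2)$ and a unique unit vector $v\perp\xi$ such that $\varepsilon\xi'=\xi\cos\alpha+v\sin\alpha$. Put

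$$\xi_\theta=\xi\cos\theta+v\sin\theta,\qquad v_\theta=-\xi\sin\theta+v\cos\theta.$$

This construction commutes with orthogonal maps. So, for each fixed $\theta$, the orthonormal pair $(\xi_\theta,v_\theta)$ has an orthogonally invariant law. There is only one such law: the first vector is uniform and, given the first, the second is uniform on the unit sphere of its orthogonal complement. In particular, $(\xi_\theta,v_\theta)$ is distributed as $(\xi,v)$.

The function $\theta\mapsto u(\xi_\theta)$ has derivative $2\langle P\xi_\theta,v_\theta\rangle$. It equals $u(\xi)$ at $0$ and, since $u$ is even, $u(\xi')$ at $\alpha$. Being a trigonometric polynomial, it is piecewise monotone. A change of variable on each piece gives

$$\big|Q(u(\xi))-Q(u(\xi'))\big|\le2\int_0^{\pi/2}Q'(u(\xi_\theta))\,\big|\langle P\xi_\theta,v_\theta\rangle\big|\,d\theta.$$

The law of the integrand does not depend on $\theta$. By Minkowski's inequality,

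$$\big\|Q(u(\xi))-Q(u(\xi'))\big\|_p\le\pi\,\big\|Q'(u(\xi))\,\langle P\xi,v\rangle\big\|_p.$$

Finally, the component of $P\xi$ orthogonal to $\xi$ is $P\xi-u(\xi)\xi$, whose squared length is $u(\xi)-u(\xi)^2$. Hence, given $\xi$, the variable $\langle P\xi,v\rangle$ is distributed as $w(u(\xi))\,\eta$. □

*Proof of (1.1).* We may assume that $J_p(\mu)<\infty$. For $p=1$, (2.2) and (2.3) with $\varphi=1$ give

$$\mathbb E\big(W_1(\mu_n,\mu)\big)=\int_{\mathbb R}\mathbb E\big(|F_n(x)-F(x)|\big)\,dx\le\frac1{\sqrt n}\int_{\mathbb R}w(F(x))\,dx=\frac{J_1(\mu)}{\sqrt n},\tag{3.2}$$

which is stronger than required.

For $p>1$, $Q$ is absolutely continuous by Lemma 2.1. Insert Lemma 3.1 into (3.1) and average over $k$:

$$\mathbb E\big(W_p^p(\mu_n,\mu)\big)\le\big(\pi\|\eta\|_p\big)^p\int_0^1(wQ')^p\,dt=\big(\pi\|\eta\|_p\big)^pJ_p(\mu).$$

To bound $\|\eta\|_p$, let $R$ be the length of a standard Gaussian vector in $\mathbb R^{2n+1}$, independent of $\eta$, so that $R\eta$ is standard normal. Put $j=\lceil p/2\rceil$, so that $j\le p\le2j$. By Jensen's inequality and the arithmetic-geometric mean inequality,

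$$\mathbb E(\eta^{2j})=\frac{\mathbb E(Z^{2j})}{\mathbb E(R^{2j})}\le\frac{1\cdot3\cdots(2j-1)}{(2n+1)^j}\le\Big(\frac j{2n+1}\Big)^j.$$

Thus $\|\eta\|_p\le\sqrt{p/(2n+1)}$. □

### 3.3 The constant for $p=2$

This paragraph is not used elsewhere. It recovers [B-L, Theorem 5.1] by the Cauchy–Schwarz argument of Chernoff [Ch] and Cacoullos [Ca].

**Proposition 3.2.** *For every $\mu$ and $n\ge1$, $\ \mathbb E(W_2^2(\mu_n,\mu))\le\frac2{n+1}J_2(\mu)$.*

*Proof.* Assume that $J_2(\mu)<\infty$. The variables $A=u_k(\xi)$ and $B=u_k(\xi')$ have a density $b_k(t)$ proportional to $t^{k-1}(1-t)^{n-k}$, with mean $a=\frac k{n+1}$. Since $(w^2b_k)'(t)=(n+1)(a-t)\,b_k(t)$, independence gives

$$\mathbb E\big((B-A)\mathbf 1_{\{A<t<B\}}\big)=\mathbb E\big((a-A)\mathbf 1_{\{A<t\}}\big)=\frac{w(t)^2\,b_k(t)}{n+1}.$$

On $\{A<B\}$ we have $(Q(B)-Q(A))^2\le(B-A)\int_A^BQ'^2\,dt$. By symmetry,

$$\|Q(A)-Q(B)\|_2^2\le\frac2{n+1}\int_0^1(wQ')^2\,b_k\,dt.$$

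It remains to average over $k$ and apply (3.1). □

The right-hand side of (3.1) is also the mean cost of a matching between two independent samples. Hence this proposition holds with $\mu$ replaced, inside $W_2$, by an independent copy of $\mu_n$.

## 4 Lower bounds by duality

We now prove (1.2). The idea is to test $|Q_n-Q|$ against a fixed function before letting $n$ grow. The absolute continuity of $Q$ and the bound on $J_p$ then follow in a single step.

*Proof of (1.2).* Let $L$ be the left-hand side of (1.2), which we may assume finite, and let $q$ be the conjugate exponent of $p$. Take $\varphi\ge0$ continuous on $[0,1]$, with primitive $\Phi$. By (2.2), (2.3) and Hölder's inequality,

$$\|\varphi\|_q\,\sqrt n\;\mathbb E\big(W_p(\mu_n,\mu)\big)\ge\int_\Delta\mathbb E\Big(\sqrt n\,\big|\Phi(F_n(x))-\Phi(F(x))\big|\Big)dx.$$

For fixed $x\in\Delta$, $nF_n(x)$ is binomial with parameters $n$ and $F(x)$. By the central limit theorem and the differentiability of $\Phi$,

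$$\sqrt n\,\big(\Phi(F_n(x))-\Phi(F(x))\big)\to\varphi(F(x))\,w(F(x))\,Z\qquad\text{in law.}$$

Apply Fatou's lemma to the integral in $x$, and then its version for convergence in law to the expectation. Since $\mathbb E(|Z|)=\sqrt{2/\pi}$, we obtain

$$\int_0^1\varphi\,w\,dm=\int_\Delta\varphi(F(x))\,w(F(x))\,dx\le\sqrt{\frac\pi2}\;L\,\|\varphi\|_q.\tag{4.1}$$

If $p=1$, the choice $\varphi=1$ gives (1.2).

If $p>1$, then $q<\infty$. By (4.1), the measure $w\,dm$ is finite, and $\varphi\mapsto\int\varphi\,w\,dm$ extends from $C[0,1]$ to a linear functional on $L^q(0,1)$ of norm at most $\sqrt{\pi/2}\,L$. By the Riesz representation theorem,

$$w\,dm=h\,dt\qquad\text{with}\qquad\|h\|_p\le\sqrt{\pi/2}\;L.$$

As $w$ is positive on $(0,1)$, the measure $m$ has density $h/w$. So $Q$ is absolutely continuous and $wQ'=h$ a.e. Lemma 2.1 gives $J_p^{1/p}(\mu)=\|h\|_p$, and (1.2) follows. □

Corollary 1.2 is now proved.

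## 5 Exact asymptotics

Since $Q_n-Q$ depends linearly on $Q$, the bound (1.1) reduces (1.3) to the case where $Q$ is Lipschitz.

*Proof of (1.3).* If $J_p(\mu)=\infty$, use (1.2) and Jensen's inequality. So assume that $J_p(\mu)<\infty$.

For $p=1$, the functions $\sqrt n\,\mathbb E(|F_n-F|)$ are dominated by $w(F)$. They converge pointwise to $\mathbb E(|Z|)\,w(F)$, by the central limit theorem and the boundedness of second moments. The claim follows from the first equality in (3.2).

Let $p>1$, and let $T$ be uniform on $(0,1)$ and independent of $U_1^*,\dots,U_n^*$. For a non-decreasing, absolutely continuous function $g$ on $(0,1)$, put

$$D_ng=\sqrt n\,\big(g(U^*_{\lceil nT\rceil})-g(T)\big).$$

Every such $g$ is an inverse distribution function. So (2.2), (1.1) and Lemma 2.1 give

$$\|D_nQ\|_p^p=n^{p/2}\,\mathbb E\big(W_p^p(\mu_n,\mu)\big),\qquad\|D_ng\|_r\le\pi\sqrt r\,\|wg'\|_r\quad(1<r<\infty).\tag{5.1}$$

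For each $t\in(0,1)$, $\sqrt n\,(U^*_{\lceil nt\rceil}-t)\to w(t)Z$ in law [Va, Corollary 21.5]. As $g$ is differentiable a.e., conditioning on $T$ shows that $D_ng\to(wg')(T)\,Z$ in law, with $Z$ independent of $T$. If $g'$ is bounded, then $(D_ng)$ is bounded in $L^{2p}$ by (5.1), and therefore

$$\|D_ng\|_p\to\|Z\|_p\,\|wg'\|_p.$$

Apply this to a primitive $g_M$ of $\min(Q',M)$. The function $Q-g_M$ is non-decreasing, so (5.1) gives

$$\sup_n\big\|D_nQ-D_ng_M\big\|_p\le\pi\sqrt p\;\big\|w\,(Q'-M)^+\big\|_p.$$

The right-hand side tends to $0$ as $M\to\infty$. Hence $\|D_nQ\|_p\to\|Z\|_p\,\|wQ'\|_p$, which is (1.3). □

**Remark 5.1.** Let $C_p$ be the least constant such that $[\mathbb E(W_p^p(\mu_n,\mu))]^{1/p}\le C_p\,J_p^{1/p}(\mu)/\sqrt n$ for all $\mu$ and $n$. By (1.1) and (1.3),

$$\|Z\|_p\le C_p\le\pi\sqrt{p/2},$$

so $C_p$ is of order $\sqrt p$. Also, (1.2) is an equality for $p=1$.

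## Appendix A. The quantile form of $J_p$

*Proof of Lemma 2.1.* Suppose first that $Q$ is absolutely continuous. For $x\in\Delta$ and $F(x)<t<1$, (2.1) gives $Q(F(x))\le x<Q(t)$. By continuity, $Q(F(x))=x$ on $\Delta$.

The set where $Q$ is not differentiable is Lebesgue-null, hence $m$-null. So $Q$ is differentiable at $F(x)$ for a.e. $x\in\Delta$. Also $F'=f$ a.e., by Lebesgue's theorem. The chain rule now gives $Q'(F(x))\,f(x)=1$ a.e. on $\Delta$, and therefore

$$J_p(\mu)=\int_\Delta w(F(x))^p\,Q'(F(x))^{p-1}\,dx=\int_0^1w^p\,(Q')^{p-1}\,dm=\int_0^1(wQ')^p\,dt.$$

It remains to show that $J_p(\mu)<\infty$ forces $Q$ to be absolutely continuous. In this case $f>0$ a.e. on $\Delta$. Let $N\subset(0,1)$ be a Borel set of Lebesgue measure zero, and let $E$ be the set of $x\in\Delta$ with $F(x)\in N$ and $\mu(\{x\})=0$.

If $Q(t)=x\in E$, then $F(x-)\le t\le F(x)$ by (2.1), so $t=F(x)\in N$. Since $Q$ has law $\mu$, it follows that $\int_Ef\,dx\le\mu(E)=0$. Thus $E$ is Lebesgue-null. As $\mu$ has at most countably many atoms, $m(N)=0$. □
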